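# Pointwise Turnpike Property of Linear-Quadratic Optimal Controls with Regime Switching and Random Data: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stabilizable stochastic linear-quadratic problem with regime switching, positive definite weights and adapted nonhomogeneous terms, Mei, Wang and Yong proved a turnpike estimate that is pointwise in time for the state but averaged in time for the control. We determine how far the averaging can be removed. Suppose that the data are bounded in mean square and deviate from stationarity with a concave modulus $\omega$. Then shrinking the averaging window to length $\varepsilon$ costs at most a factor of order $\big(1+\int_\varepsilon^1\omega(s)s^{-3/2}ds\big)^2$. When this factor is unbounded, its order is attained by bounded data with smooth paths, for every system in which the control enters the diffusion. For these systems, the pointwise turnpike property therefore holds throughout the class if and only if $\int_0^1\omega(s)s^{-3/2}ds<\infty$. It holds for stationary data and for Hölder moduli of exponent above $1/2$, and it can fail at exponent $1/2$. Under the assumptions of Mei, Wang and Yong alone, we prove a pointwise estimate with a horizon-independent, uniformly locally integrable weight, and we show that this class of weights cannot be reduced.

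**Keywords.** Turnpike property, stochastic linear-quadratic control, regime switching, stationary data, backward stochastic differential equation, lower bound.

**AMS 2020 Mathematics Subject Classification.** 49N10, 60H10, 93E15, 93E20.

## 1. Introduction

Let $W=\{W(t);t\in\mathbb R\}$ be a two-sided standard one-dimensional Brownian motion. Let $\alpha=\{\alpha(t);t\in\mathbb R\}$ be an independent stationary Markov chain on $\mathcal M=\{1,\dots,m_0\}$, whose generator satisfies $\lambda_{\imath\jmath}>0$ for $\imath\ne\jmath$. The case $m_0=1$ is allowed. We realize both processes on their completed canonical space $(\Omega,\mathscr F,\mathbb P)$, where the shifts
$$\theta_\tau(W,\alpha)=\big(W(\tau+\cdot)-W(\tau),\,\alpha(\tau+\cdot)\big),\qquad\tau\in\mathbb R,$$
preserve $\mathbb P$. The filtration $\mathbb F=\{\mathscr F_t\}$ is generated by $\alpha$ and the increments of $W$ up to time $t$, and $\mathbb F^\alpha=\{\mathscr F^\alpha_t\}$ by $\alpha$ alone. Both are augmented.

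We study the *state equation*
$$\begin{cases}dX(t)=[AX(t)+Bu(t)+b(t)]dt+[CX(t)+Du(t)+\sigma(t)]dW(t),\\ X(0)=x\in\mathbb R^n,\end{cases}\tag{1.1}$$
with the *cost functional*
$$J_T(u)=\mathbb E\int_0^T\Big[\tfrac12\langle QX,X\rangle+\langle SX,u\rangle+\tfrac12\langle Ru,u\rangle+\langle q,X\rangle+\langle r,u\rangle\Big]dt.\tag{1.2}$$
The matrices $A,B,C,D,Q,S,R$ are functions on $\mathcal M$, evaluated at $\alpha(t)$. The *datum* $f=(b,\sigma,q,r)$ is an $\mathbb F$-progressively measurable process on $[0,\infty)$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and for a process $Y$ we put
$$[Y]_t=\Big(\int_t^{t+1}\|Y(s)\|^2ds\Big)^{1/2},\qquad |Y|_*=\sup_{t\ge0}\,[Y]_t .$$
The following assumptions will be used.

**(H1)** There is $\Theta:\mathcal M\to\mathbb R^{m\times n}$ such that, for $u=\Theta(\alpha)X$ and $b=\sigma=0$, all solutions of (1.1) satisfy $\mathbb E\int_0^\infty|X|^2dt<\infty$.

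**(H2)** The symmetric matrix $\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix}$ is positive definite in every regime.

**(H3)** $|f|_*<\infty$.

**(H3)′** $\sup_{t\ge0}\|f(t)\|<\infty$.

**Problem (LQ)$_T$.** Minimize $J_T(u)$ over the square-integrable, $\mathbb F$-progressively measurable controls $u:[0,T]\times\Omega\to\mathbb R^m$.

Negative times serve only to give a meaning to stationary data. The model of Mei, Wang and Yong [13] is recovered by taking data that depend on the noise from time $0$ on and conditioning on $\alpha(0)$; see Remark 5.5. Our (H3) is equivalent to their (H6)′.

Under (H1)–(H3), the optimal pair $(\bar X_T,\bar u_T)$ has a limit $(\bar X_\infty,\bar u_\infty)$ as $T\to\infty$, called the *turnpike*. Set
$$\widehat X_T=\bar X_T-\bar X_\infty,\qquad\widehat u_T=\bar u_T-\bar u_\infty .$$
We say that the *pointwise strong turnpike property* (pointwise STP, for short) holds if there are $K,\beta>0$ such that, for every $T>0$,
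$$\mathbb E|\widehat X_T(t)|^2+\mathbb E|\widehat u_T(t)|^2\le Ke^{-\beta(T-t)},\qquad\text{a.e. }t\in[0,T].\tag{1.3}$$
Both pairs start from $x$. Starting the turnpike elsewhere only adds the usual term $Ke^{-\beta t}$.

Turnpike theory originated in mathematical economics [2], and its deterministic form is treated in [4, 19]. For stochastic linear-quadratic problems, Sun, Wang and Yong [16] estimated the expectations of the optimal pair. Sun and Yong obtained pointwise mean-square estimates for constant [17] and periodic [18] deterministic data; see also [1, 9]. Regime switching was treated in [12, 13], and together with mean-field terms in [11]. Ergodic problems with stationary or general random coefficients are studied by Guatteri and Masiero [8] and by Lin and Touzi [10].

The closest work is [13]. Under (H1)–(H3), its Theorem 4.1 gives
$$\mathbb E|\widehat X_T(t)|^2+\mathbb E\int_0^te^{-2\beta(t-s)}|\widehat u_T(s)|^2ds\le Ke^{-\beta(T-t)} .\tag{1.4}$$
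The pointwise form (1.3) is obtained there for bounded $\mathbb F^\alpha$-adapted data. If the data depend on $W$, the optimal control contains the martingale integrand of a backward stochastic differential equation (BSDE, for short), and energy estimates bound this integrand only after integration in time.

Pointwise bounds on such integrands are usually derived from Malliavin differentiability or from related smoothness in the noise [3, 6]. For irregular terminal values the integrand can blow up [5, 7]. We assume no smoothness in the noise and measure instead how far the data are from being stationary.

Put $f^\circ(t)=f(t)-\mathbb E[f(t)\,|\,\alpha]$, where the conditioning is on the whole path of $\alpha$, and define
$$\omega_f(\varepsilon)=\sup_{0<\tau\le\varepsilon}\big|f^\circ(\cdot+\tau)-f^\circ(\cdot)\circ\theta_\tau\big|_* .\tag{1.5}$$
This quantity vanishes if $f$ is $\mathbb F^\alpha$-adapted. It also vanishes if $f$ is *stationary*, that is, $f(t)=f(0)\circ\theta_t$. If $f(t)=F(t,\Xi(t))$, with $\Xi$ stationary and adapted and $F$ bounded, measurable and uniformly $\mu$-Hölder in $t$, then $\omega_f(\varepsilon)=O(\varepsilon^\mu)$.

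A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0<\omega(1)$. Let $\mathscr D_\omega$ be the class of data satisfying (H3)′ and $\omega_f=O(\omega)$, and set
$$\Gamma_\omega(\varepsilon)=1+\int_\varepsilon^1\frac{\omega(s)}{s^{3/2}}\,ds .$$
Under (H1)–(H2), we prove for $f\in\mathscr D_\omega$ that
$$\frac1\varepsilon\,\mathbb E\int_t^{t+\varepsilon}|\widehat u_T(s)|^2ds\le K\,\Gamma_\omega(\varepsilon)^2e^{-\beta(T-t)},\qquad 0<\varepsilon\le1,\quad[t,t+\varepsilon]\subset[0,T].\tag{1.6}$$
For $\omega(\varepsilon)=\varepsilon^\mu$, the factor $\Gamma_\omega(\varepsilon)^2$ has order $1$, $\log^2(1/\varepsilon)$ or $\varepsilon^{2\mu-1}$, according as $\mu>\frac12$, $\mu=\frac12$ or $\mu<\frac12$. If $D\equiv0$, then (1.3) holds for all data satisfying (H3)′. For every system with $D\not\equiv0$, there are three cases.

- **Convergent Case:** $\int_0^1\omega(s)s^{-3/2}ds<\infty$. The pointwise STP holds for all $f\in\mathscr D_\omega$. This includes the pointwise result of [13] and all square-integrable stationary data. When $m_0\ge2$, the second moment of $\widehat u_T(t)$ cannot be replaced by a moment of order $p>2$, even for bounded stationary data.

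- **Divergent Case:** $\int_0^1\omega(s)s^{-3/2}ds=\infty$. A single bounded datum in $\mathscr D_\omega$, with bounded time derivatives of all orders, attains the order $\Gamma_\omega(\varepsilon)^2$ in (1.6). For this datum and every $T$, the function $\mathbb E|\widehat u_T(\cdot)|^2$ is essentially unbounded on every interval $[k,k+1]\subset[0,T]$ with $k$ an integer.

- **General Case:** only (H3) is assumed. Then (1.3) holds with $K$ replaced by a $T$-independent function $h(t)$ such that $\sup_t\int_t^{t+1}h<\infty$. Nothing more can be said about the size of $h$, even for bounded data with smooth paths.

The upper bound adapts Nirenberg's method of translations [14]. We shift time, noise and horizon together, and then move the horizon back at a cost linear in the shift. This shows that the $L^2(\Omega)$-norm of the martingale integrand, as a function of time, inherits the modulus $\omega$ in $L^2(dt)$. For the lower bounds, we solve the BSDE explicitly for a family of data that produces any prescribed time profile.

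The real-variable ingredients are classical. They belong to the embedding theory of classes with a given integral modulus of continuity [20], and we use Oskolkov's discretization of a modulus [15]. The same integral appears in Bernstein's criterion for absolutely convergent Fourier series [22, Chapter VI].

Section 2 recalls the optimal control, and Section 3 describes its dependence on the horizon. The upper and lower bounds are proved in Sections 4 and 5. Section 6 contains concluding remarks, and Section 7 the proofs of the auxiliary results.

## 2. Optimal Control of Problem (LQ)$_T$

For a function $P$ on $\mathcal M$, let $\Lambda[P](\imath)=\sum_\jmath\lambda_{\imath\jmath}P(\jmath)$. If $P$ takes positive semidefinite values, put
$$\begin{aligned}\mathscr R(P)={}&\Lambda[P]+PA+A^\top P+C^\top PC+Q\\&-(B^\top P+D^\top PC+S)^\top(R+D^\top PD)^{-1}(B^\top P+D^\top PC+S).\end{aligned}$$
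We use the following deterministic facts from [13, Propositions 2.1 and 3.4]; see also [12].

**Proposition 2.1.** *Let (H1)–(H2) hold. The equation $\dot P_T+\mathscr R(P_T)=0$, $P_T(T)=0$, has a unique positive semidefinite solution on $[0,T]$, and $P_T(t)=P_{T-t}(0)$. There are a positive definite solution $P_\infty$ of $\mathscr R(P_\infty)=0$ and constants $K,\delta>0$ such that*
$$|P_T(t)-P_\infty|\le Ke^{-\delta(T-t)}.\tag{2.1}$$
*For $0<T\le\infty$, put*
$$\begin{gathered}R_T=R+D^\top P_TD,\qquad\Theta_T=-R_T^{-1}(B^\top P_T+D^\top P_TC+S),\\ A_T=A+B\Theta_T,\qquad C_T=C+D\Theta_T.\end{gathered}$$
*After decreasing $\delta$ if necessary, there are positive definite matrices $\Sigma(\imath)$ with*
$$\Lambda[\Sigma]+\Sigma A_\infty+A_\infty^\top\Sigma+C_\infty^\top\Sigma C_\infty\le-4\delta\Sigma.\tag{2.2}$$

For $T<\infty$, let $(\eta_T,\zeta_T,M_T)$ be the unique square-integrable adapted solution of
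$$d\eta_T=-(A_T^\top\eta_T+C_T^\top\zeta_T+\varphi_T)dt+\zeta_TdW+dM_T,\qquad\eta_T(T)=0,\tag{2.3}$$
where
$$\varphi_T=P_Tb+C_T^\top P_T\sigma+\Theta_T^\top r+q$$
and $M_T$ is a martingale orthogonal to $W$ with $M_T(0)=0$ (see [3, Section 5]). The solution is linear in $f$. We write $\zeta_T[f]$ when the datum has to be displayed. The optimal control is
$$\bar u_T=\Theta_T\bar X_T+v_T,\qquad v_T=-R_T^{-1}\big(B^\top\eta_T+D^\top\zeta_T+D^\top P_T\sigma+r\big).\tag{2.4}$$
This is the representation of [13, Proposition 2.1] and [21]. It is verified by completing the square, which does not require $\mathscr F_0$ to be trivial.

We extend $(\eta_T,\zeta_T)$ by zero to $t>T$, and we let it vanish identically if $T\le0$. By Proposition 3.2 below, it has a limit $(\eta_\infty,\zeta_\infty)$ as $T\to\infty$. As in [13], the turnpike is given by (1.1) and (2.4) with $T=\infty$.

## 3. Asymptotic Behavior of Optimal Controls

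From now on, (H1)–(H2) are in force and $\beta=\delta/2$. Constants $K$ are independent of times, horizons and window lengths. In Lemma 3.1 and Proposition 3.2 they depend only on the matrices and the generator. Elsewhere they may also depend on $x$, $f$ and $\omega$. The results of this section are proved in Section 7.

**Lemma 3.1.** *Let $0\le t\le T_1\le T\le\infty$ with $T_1<\infty$.*

(i) *If $dX=(A_TX+F)ds+(C_TX+G)dW$ on $[t,T_1]$, then for $s\in[t,T_1]$,*
$$\|X(s)\|^2\le Ke^{-2\delta(s-t)}\|X(t)\|^2+K\int_t^se^{-2\delta(s-a)}\big(\|F(a)\|^2+\|G(a)\|^2\big)da.\tag{3.1}$$

(ii) *Let $(\eta,\zeta,M)$ be a square-integrable adapted solution of*
$$d\eta=-(A_T^\top\eta+C_T^\top\zeta+\varphi)ds+\zeta dW+dM$$
*on $[t,T_1]$, with $M$ a martingale orthogonal to $W$. Then*
$$\|\eta(t)\|+[\zeta\mathbf 1_{[t,T_1]}]_t\le Ke^{-\delta(T_1-t)}\|\eta(T_1)\|+K\int_t^{T_1}e^{-\delta(s-t)}\|\varphi(s)\|ds.\tag{3.2}$$

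The next estimate refines [13, Proposition 3.5]. The additional feature is that its right-hand side is small when the two horizons are close.

**Proposition 3.2.** *Let (H3) hold. For $t\ge0$ and $0\le T<T'\le\infty$,*
$$\|\eta_{T'}(t)-\eta_T(t)\|+[\zeta_{T'}-\zeta_T]_t\le K\int_{T\vee t}^{T'\vee t}e^{-\beta(s-t)}\big(|f|_*+\|f(s)\|\big)ds.\tag{3.3}$$
*In particular,*
$$\|\eta_T(t)-\eta_\infty(t)\|+[\zeta_T-\zeta_\infty]_t\le K|f|_*\,e^{-\beta(T-t)^+},\tag{3.4}$$
*and, under (H3)′,*
$$[\zeta_T-\zeta_{T-\tau}]_t\le K\tau\, e^{-\beta(T-t)^+}\sup_s\|f(s)\|,\qquad0<\tau\le1.\tag{3.5}$$

We isolate the part of the control that can be singular in time by setting
$$Z_T=R_T^{-1}D^\top\zeta_T,\qquad0<T\le\infty.$$
By (2.1),
$$|Z_T(t)-Z_\infty(t)|\le K|\zeta_T(t)-\zeta_\infty(t)|+Ke^{-\delta(T-t)}|\zeta_\infty(t)|,\qquad t\le T.\tag{3.6}$$

**Proposition 3.3.** *Let (H3) hold. On $[0,T]$ we have $\|\widehat X_T(t)\|\le Ke^{-\beta(T-t)}$ and*
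$$\widehat u_T=Z_\infty-Z_T+\varrho_T,\qquad\|\varrho_T(t)\|\le K\big(1+\|f(t)\|\big)e^{-\beta(T-t)}.\tag{3.7}$$

The state estimate is already contained in (1.4), so only the control remains to be studied.

## 4. Strong Turnpike Property

We first show that the assumptions of [13] yield a pointwise estimate once a weight is allowed.

**Theorem 4.1.** *Let (H1)–(H3) hold. There is a function $h\ge0$, independent of $T$, such that $\sup_{t\ge0}\int_t^{t+1}h(s)ds<\infty$ and, for every $T>0$,*
$$\mathbb E|\widehat u_T(t)|^2\le h(t)e^{-\beta(T-t)},\qquad\text{a.e. }t\in[0,T].\tag{4.1}$$
*If $D\equiv0$, one can take $h(t)=K(1+\|f(t)\|^2)$.*

*Proof.* The last assertion follows from (3.7). For the first, fix an integer $k\ge0$. For $N\ge0$, let $T_j=k+j2^{-N}$ and
$$H_N(t)=\sum_{j\ge0}e^{\beta(T_j-k)/2}\|\zeta_{T_{j+1}}(t)-\zeta_{T_j}(t)\|,\qquad t\in(k,k+1).$$
Minkowski's inequality and (3.3) give
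$$\|H_N\|_{L^2(k,k+1)}\le K\int_k^\infty e^{-\beta(s-k)/2}\big(|f|_*+\|f(s)\|\big)ds\le K|f|_*.$$
The exponential weight is increasing, so the triangle inequality gives $H_N\le H_{N+1}$. Hence $H=\lim_NH_N$ obeys the same bound, uniformly in $k$.

For dyadic $T'>T\ge k$, telescoping yields
$$\|\zeta_{T'}(t)-\zeta_T(t)\|\le e^{-\beta(T-k)/2}H(t),\qquad\text{a.e. }t\in(k,k+1).$$
By (3.3), the map $T\mapsto\zeta_T$ is continuous from $[k,\infty]$ into $L^2((k,k+1)\times\Omega)$. The inequality therefore extends to every $T\ge k$ and to $T'=\infty$. Since $\zeta_k=0$ on $(k,k+1)$, it also gives $\|\zeta_\infty(t)\|\le H(t)$. Now (3.6) and (3.7) prove (4.1) with $h=K(1+\|f\|^2+H^2)$. ∎

Our main upper bound is the following.

**Theorem 4.2.** *Let (H1)–(H2) hold, let $\omega$ be a modulus, and let $f\in\mathscr D_\omega$. Then (1.6) holds. If*
$$\int_0^1\frac{\omega(s)}{s^{3/2}}\,ds<\infty,\tag{4.2}$$
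*then the pointwise STP holds. In particular, it holds for every stationary datum with $\mathbb E|f(0)|^2<\infty$.*

*Proof.* *Step 1. Removing the part adapted to the chain.* By independence, $\mathbb E[f(\cdot)\,|\,\alpha]$ has an $\mathbb F^\alpha$-progressive version, obtained by integrating out $W$. For this datum we can solve (2.3) in the filtration $\mathbb F^\alpha$ with $\zeta_T=0$. Square-integrable $\mathbb F^\alpha$-martingales are $\mathbb F$-martingales orthogonal to $W$, so this is also the solution in $\mathbb F$. Thus $\zeta_T[f]=\zeta_T[f^\circ]$ for all $T\le\infty$. In Steps 2 and 3 we may therefore assume that $f=f^\circ$.

*Step 2. Translation.* For $0<\tau\le1$, put $f^\tau(s)=f(s+\tau)\circ\theta_{-\tau}$. This process is adapted, and $|f^\tau-f|_*\le K\omega(\tau)$ by (1.5).

Composition with $\theta_{-\tau}$ preserves $\mathbb P$. It carries $\mathscr F_{s+\tau}$, $\alpha(s+\tau)$ and the increments of $W(\cdot+\tau)$ to $\mathscr F_s$, $\alpha(s)$ and the increments of $W$. Moreover, $P_T(s+\tau)=P_{T-\tau}(s)$. Uniqueness for (2.3) gives
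$$\zeta_T[f](s+\tau)\circ\theta_{-\tau}=\zeta_{T-\tau}[f^\tau](s),\qquad\text{a.e. }s\ge0.\tag{4.3}$$
Both sides vanish for $s>T-\tau$. The identity for $T=\infty$ follows by passing to the limit.

For $T\ge0$, consider the scalar function $\nu_T(s)=\|\zeta_T(s)-\zeta_\infty(s)\|$. By (4.3),
$$|\nu_T(s+\tau)-\nu_T(s)|\le\big\|(\zeta_{T-\tau}-\zeta_\infty)[f^\tau-f](s)\big\|+\big\|(\zeta_{T-\tau}-\zeta_T)[f](s)\big\|.$$
Apply (3.4) to the first term and (3.5) to the second. Concavity gives $\tau\le\omega(\tau)/\omega(1)$, so
$$\|\nu_T(\cdot+\tau)-\nu_T\|_{L^2(t,t+1)}\le K\omega(\tau)e^{-\beta(T-t)^+},\qquad t\ge0.\tag{4.4}$$

*Step 3. Doubling the window.* Fix $t$ and $T$, and let
$$a(\varepsilon)=\varepsilon^{-1/2}\|\nu_T\|_{L^2(t,t+\varepsilon)}$$
be the quadratic mean of $\nu_T$ on $[t,t+\varepsilon]$. By (4.4), the quadratic means on the two halves of $[t,t+2\varepsilon]$ differ by at most $K\varepsilon^{-1/2}\omega(\varepsilon)e^{-\beta(T-t)^+}$. The quadratic mean on the whole interval is at least the smaller of the two. Hence
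$$a(\varepsilon)\le a(2\varepsilon)+K\varepsilon^{-1/2}\omega(\varepsilon)e^{-\beta(T-t)^+}.$$
We iterate until the length $2^J\varepsilon$ lies in $(\frac12,1]$, and then use (3.4). Since $\omega$ is nondecreasing,
$$\sum_{0\le j<J}(2^j\varepsilon)^{-1/2}\omega(2^j\varepsilon)\le K\int_\varepsilon^1\omega(s)s^{-3/2}ds.$$
We conclude that
$$\varepsilon^{-1/2}\|\nu_T\|_{L^2(t,t+\varepsilon)}\le K\Gamma_\omega(\varepsilon)e^{-\beta(T-t)^+}.\tag{4.5}$$

*Step 4. Conclusion.* We have $\nu_0(s)=\|\zeta_\infty(s)\|$. For the original datum, (3.6) and (3.7) thus give
$$\|\widehat u_T(s)\|\le K\nu_T(s)+Ke^{-\beta(T-s)}\big(1+\nu_0(s)\big),\qquad s\le T.$$
Using (4.5) for the horizons $T$ and $0$ proves (1.6). Under (4.2), $\Gamma_\omega$ is bounded, and Lebesgue's differentiation theorem gives (1.3). A square-integrable stationary datum belongs to every $\mathscr D_\omega$. ∎

## 5. Optimality of the Estimates

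We begin with an explicit case, built on the digital payoff familiar from hedging theory [7].

**Example.** Let $m_0=n=m=1$, $A=-1$, $B=C=S=0$, $D=R=1$ and $Q=2$. Take $b=\sigma=r=0$ and
$$q(t)=\mathbf 1_{[1,\infty)}(t)\operatorname{sign}W(1).$$
The martingale representation of $\operatorname{sign}W(1)$ has the integrand
$$\phi(t)=\sqrt{\frac2{\pi(1-t)}}\exp\Big(-\frac{W(t)^2}{2(1-t)}\Big),\qquad\mathbb E\phi(t)^2=\frac2{\pi\sqrt{1-t^2}}.$$
Here $\Theta_T=0$ and $P_T(t)=1-e^{-2(T-t)}$. For $t<1\le T$ we find $\zeta_T(t)=e^t(e^{-1}-e^{-T})\phi(t)$, so that
$$\widehat u_T(t)=\frac{2-e^{2t-1-T}}{4-2e^{-2(T-t)}}\,e^{-(T-t)}\phi(t).$$
The fraction lies in $[\frac14,1]$. Thus the average of $\mathbb E|\widehat u_T|^2$ over $[1-\varepsilon,1]$ has order $\varepsilon^{-1/2}e^{-2T}$. On the other hand, $W(1)$ and $W(1)\circ\theta_\tau$ have opposite signs with probability $\pi^{-1}\arccos(1-\tau)$. Hence $\omega_f(\varepsilon)$ has order $\varepsilon^{1/4}$, and the power of $\varepsilon$ in (1.6) is attained.

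We now treat general systems and moduli. A datum is called *smooth* if $b=\sigma=r=0$ and $q$ has $C^\infty$ paths, with $q$ and each of its time derivatives bounded on $[0,\infty)\times\Omega$. We identify such a datum with $q$. It is called *Brownian* if it is adapted to the filtration generated by $\{W(t);t\ge0\}$.

**Theorem 5.1.** *Let (H1)–(H2) hold, let $D\not\equiv0$, and let $x\in\mathbb R^n$.*

(i) *Let $L\ge1$, and let $h_0\ge0$ satisfy $\sup_{t\ge0}\int_t^{t+1}h_0<\infty$. There are a smooth Brownian datum and a constant $K$ such that, for every $T>0$,*
$$\mathbb E|\widehat u_T(t)|\ge\sqrt{h_0(t)}-K,\qquad\text{a.e. }t\in[(T-L)^+,T].$$
*In particular, every weight $h$ for which (4.1) holds satisfies $\sqrt h\ge\sqrt{h_0}-K$ almost everywhere.*

(ii) *Let $\omega$ be a modulus for which (4.2) fails. There is a smooth Brownian datum in $\mathscr D_\omega$ with the following property. For every integer $k\ge0$ and every $T\ge k+1$, there is $t\in(k,k+1)$ such that*
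$$\liminf_{\varepsilon\downarrow0}\frac1{\varepsilon\,\Gamma_\omega(\varepsilon)^2}\,\mathbb E\int_t^{t+\varepsilon}|\widehat u_T(s)|^2ds>0.$$

(iii) *If $m_0\ge2$, there is a smooth stationary datum such that, for every $T>0$ and $p>2$,*
$$\mathbb E|\widehat u_T(t)|^p=\infty,\qquad\text{a.e. }t\in[0,T].$$

Theorems 4.1, 4.2 and 5.1(ii) give the announced threshold.

**Corollary 5.2.** *Let (H1)–(H2) hold and let $\omega$ be a modulus. The pointwise STP holds for every $f\in\mathscr D_\omega$ if and only if $D\equiv0$ or (4.2) holds.*

A different choice of turnpike does not repair the failure. Suppose that some $T$-independent process $u^*$ satisfied $\|\bar u_T(t)-u^*(t)\|\le K$ for all $T$ and a.e. $t\le T$. Then $\|\bar u_T(t)-\bar u_{T'}(t)\|\le2K$ for $T'>T$. Letting $T'\to\infty$ gives $\|\widehat u_T(t)\|\le2K$, which contradicts Theorem 5.1(ii).

### 5.1. Data with a Prescribed Profile

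A *profile* is an $\mathbb F^\alpha$-progressive process $g\ge0$ on $\mathbb R$ such that $\sup_t\int_t^{t+1}g^2ds\le1$ almost surely. Put
$$d_g(\tau)=\sup_{t\in\mathbb R}\big[g(\cdot+\tau)-g(\cdot)\circ\theta_\tau\big]_t .$$
Fix a regime $\imath_0$ with $D(\imath_0)\ne0$.

**Proposition 5.3.** *For each $L\ge1$ there are $c_L,K_L>0$ such that every profile $g$ admits a smooth datum $q$ with the following properties.*

(a) *$\|q(t+\tau)-q(t)\circ\theta_\tau\|\le K_Ld_g(\tau)$ for all $t,\tau\ge0$, and $q^\circ=q$.*

(b) *$|\zeta_T|\le K_Lg$ for all $T\le\infty$, and $\zeta_T(t)=0$ for a.e. $t\ge(T-L)^+$.*

(c) *$\mathbb E\big[\,|Z_\infty(t)|\ \big|\ \alpha\big]\ge c_L\,g(t)\mathbf 1_{\{\alpha(t)=\imath_0\}}$ for a.e. $t\ge0$.*

*If $g$ is deterministic and vanishes on $(-\infty,0)$, then $q$ is Brownian.*

*Proof.* *Step 1. Choice of a delay kernel.* Choose $v_0\in\mathbb R^m$ with $z=D(\imath_0)v_0\ne0$. Let $\Psi(t,s)$ solve, path by path,
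$$\partial_s\Psi(t,s)=A_\infty(\alpha(s))\Psi(t,s),\qquad\Psi(t,t)=I.$$
The vectors $Y(\tau,\imath)=\mathbb E[\Psi(0,\tau)^\top z\,|\,\alpha(0)=\imath]$ satisfy the constant-coefficient system $\partial_\tau Y=A_\infty^\top Y+\Lambda[Y]$. Hence $\psi(\tau)=z^\top Y(\tau,\imath_0)$ is real analytic. Since $\psi(0)=|z|^2>0$, it does not vanish identically on any interval. We can therefore choose $\chi\in C_c^\infty((L+1,L+2))$ with $\int\psi\chi=2$. By continuity, there is $\ell\in(0,1)$ such that
$$\int_0^\infty\psi(\tau)\chi(\tau+a)d\tau\ge1,\qquad0\le a\le\ell.\tag{5.1}$$

*Step 2. The datum.* Let $\rho\in(0,1]$ be a constant, to be fixed in Step 4. For $\kappa\in\mathbb R$, set
$$g_\kappa=\rho g\mathbf 1_{[\kappa,\kappa+\ell]},\qquad N_\kappa(t)=\int_{-\infty}^tg_\kappa\,dW,$$
and define
$$q(t)=z\int_{\mathbb R}\chi(t-\kappa)\sin N_\kappa(\kappa+\ell)\,d\kappa.\tag{5.2}$$
Only $\kappa<t-1$ contributes, so $q$ is adapted. Its $j$-th derivative is bounded by $|z|\,\|\chi^{(j)}\|_{L^1}$. The last assertion of the proposition is clear from (5.2).

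Given $\alpha$, each $N_\kappa(t)$ is a centered Gaussian variable of variance at most $\rho^2$. In particular, $q^\circ=q$. By Itô's isometry,
$$\|N_{\kappa+\tau}(\kappa+\tau+\ell)-N_\kappa(\kappa+\ell)\circ\theta_\tau\|\le d_g(\tau).$$
Since the sine is Lipschitz, (a) follows after a change of variables in (5.2).

*Step 3. Solution of the BSDE.* Write $\mathrm i=\sqrt{-1}$; transposes are taken without conjugation. Let $\Psi_T^\kappa(t,s)$ be the pathwise fundamental matrix associated with
$$A_T^\kappa=A_T+\mathrm ig_\kappa C_T-\tfrac12g_\kappa^2I,$$
and put
$$y_T^\kappa(t)=\mathbb E\Big[\int_t^T\Psi_T^\kappa(t,s)^\top z\,\chi(s-\kappa)ds\ \Big|\ \mathscr F_t^\alpha\Big].$$
For finite $T$, the process $y=y_T^\kappa$ is bounded, vanishes at $T$, and satisfies
$$dy=-\big[(A_T^\kappa)^\top y+z\chi(t-\kappa)\big]dt+d\widetilde M,$$
where $\widetilde M$ is a bounded $\mathbb F^\alpha$-martingale. The process $U=e^{\mathrm iN_\kappa}$ satisfies $dU=U(\mathrm ig_\kappa dW-\frac12g_\kappa^2dt)$. In the product rule the terms containing $g_\kappa^2$ cancel, leaving
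$$d(Uy)=-\big[A_T^\top(Uy)+C_T^\top(\mathrm ig_\kappa Uy)+z\chi(t-\kappa)U\big]dt+\mathrm ig_\kappa Uy\,dW+U\,d\widetilde M.$$
On the support of $\chi(\cdot-\kappa)$ we have $N_\kappa(t)=N_\kappa(\kappa+\ell)$. Taking imaginary parts, we see that $\big(\operatorname{Im}(Uy),\,g_\kappa\operatorname{Re}(Uy)\big)$ solves (2.3) for the datum $z\chi(\cdot-\kappa)\sin N_\kappa(\kappa+\ell)$.

The solution operator is linear and bounded, and only $\kappa$ in a bounded interval affect (5.2) on $[0,T]$. We may thus integrate in $\kappa$ to obtain
$$\zeta_T(t)=\rho\,g(t)\int_{t-\ell}^t\operatorname{Re}\big(e^{\mathrm iN_\kappa(t)}y_T^\kappa(t)\big)d\kappa.\tag{5.3}$$
Now $\int g_\kappa\le\rho$ and $\int g_\kappa^2\le\rho^2$ almost surely. For $\kappa\le t\le s\le\kappa+L+2$, Gronwall's inequality gives
$$|\Psi_T^\kappa(t,s)|\le K_L,\qquad|\Psi_\infty^\kappa(t,s)-\Psi(t,s)|\le K_L\rho.\tag{5.4}$$
By dominated convergence, (5.3) also holds for $T=\infty$, and the bound in (b) follows. If $T\le t+L$ and $\kappa\ge t-\ell$, then $T<\kappa+L+1$, so $y_T^\kappa(t)=0$. This completes the proof of (b).

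*Step 4. The lower bound.* Let $\kappa\in[t-\ell,t]$. On $\{\alpha(t)=\imath_0\}$, the Markov property, (5.1) and (5.4) give
$$z^\top\operatorname{Re}y_\infty^\kappa(t)\ge\int_0^\infty\psi(\tau)\chi(\tau+t-\kappa)d\tau-K_L\rho\ge\tfrac12,$$
provided that $\rho$ is small. The choice of $\rho$ does not depend on $g$. Moreover, $\mathbb E[e^{\mathrm iN_\kappa(t)}\,|\,\alpha]$ is real and at least $e^{-1/2}$. Hence (5.3) implies
$$\mathbb E[z^\top\zeta_\infty(t)\,|\,\alpha]\ge\tfrac14\rho\ell\,g(t)\qquad\text{on }\{\alpha(t)=\imath_0\}.$$
On this event $z^\top\zeta_\infty=v_0^\top R_\infty(\imath_0)Z_\infty$, and (c) follows. ∎

### 5.2. Choice of the Profiles

The next lemma, proved in Section 7, supplies the extremal function for a modulus.

**Lemma 5.4.** *Let $\omega$ be a modulus for which (4.2) fails, and let $a>0$. There is a function $\gamma\ge0$, supported in $[-a,a]$, such that*
$$\|\gamma\|_{L^2(\mathbb R)}\le\tfrac12,\qquad\|\gamma(\cdot+\tau)-\gamma\|_{L^2(\mathbb R)}\le\omega(\tau)\quad(0<\tau\le1),$$
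*and*
$$\liminf_{\varepsilon\downarrow0}\frac1{\varepsilon\,\Gamma_\omega(\varepsilon)^2}\int_0^\varepsilon\gamma(s)^2ds>0.$$

*Proof of Theorem 5.1.* (i) Extend $h_0$ by zero to negative times, and let $g$ be a positive multiple of $\sqrt{h_0}$ that is a profile. For the datum of Proposition 5.3 and a.e. $t\in[(T-L)^+,T]$, we have $Z_T(t)=0$. By (c) and (3.7),
$$\mathbb E|\widehat u_T(t)|\ge c_L\,\mathbb P(\alpha(0)=\imath_0)\,g(t)-K.$$
Multiplying the datum by a large constant multiplies $Z_\infty$ by that constant and only changes $K$ in (3.7). This proves (i).

For (ii) and (iii) we need one datum that works for all horizons. Suppose that $g_1,g_2,\dots$ are profiles with $g_Lg_{L'}=0$ for $L\ne L'$. Let $q_L$ be the datum that Proposition 5.3 associates with $L$ and $g_L$. Choose $w_L>0$ so small that
$$w_LK_L\le2^{-L},\qquad w_L\sup|q_L^{(j)}|\le2^{-L}\quad(0\le j\le L).$$
Then $q=\sum_Lw_Lq_L$ is smooth. By linearity and Proposition 3.2, $\zeta_T[q]=\sum_Lw_L\zeta_T[q_L]$. Therefore
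$$\|q(t+\tau)-q(t)\circ\theta_\tau\|\le\sup_Ld_{g_L}(\tau),\qquad|\zeta_T|\le\sum_L2^{-L}g_L\quad(T\le\infty).\tag{5.5}$$
Given a finite $T$, take an integer $L\ge T$. By (b), $\zeta_T[q_L]=0$, and on $\{g_L>0\}$ the other summands contribute to neither $\zeta_T$ nor $\zeta_\infty$. Since $g_L$ is determined by $\alpha$, property (c) yields
$$\mathbb E\big[\,|Z_\infty(t)-Z_T(t)|\ \big|\ \alpha\big]\ge w_Lc_L\,g_L(t)\mathbf 1_{\{\alpha(t)=\imath_0\}},\qquad\text{a.e. }t\in[0,T].\tag{5.6}$$

(ii) Let $\gamma_L$ be given by Lemma 5.4 with $a=2^{-L-2}$, and set
$$g_L(t)=\sum_{k\ge0}\gamma_L(t-k-2^{-L}).$$
These are deterministic profiles with disjoint supports in $(0,\infty)$, and $d_{g_L}(\tau)\le3\omega(\tau)$ for $\tau\le1$. Thus $q$ is Brownian, and $q\in\mathscr D_\omega$ by (5.5). For $L\ge T$, (5.6) and (3.7) give
$$\|\widehat u_T(s)\|\ge c\,g_L(s)-K,\qquad\text{a.e. }s\in[0,T],$$
with $c>0$ depending on $L$. Since $\Gamma_\omega(\varepsilon)\to\infty$, the assertion holds at $t=k+2^{-L}$.

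(iii) Call a jump time $s$ of $\alpha$ *marked* if $\alpha$ is constant on $[s-1,s)$. Distinct marked times are at least $1$ apart. Choose $\gamma_L\ge0$ that vanishes outside $(2^{-L},2^{-L+1})$, has $L^2$-norm at most $\frac12$, and belongs to no $L^p$ with $p>2$. Put
$$g_L(t)=\sum_{s\text{ marked}}\gamma_L(t-s).$$
These are stationary profiles with disjoint supports, so $q$ is stationary by (5.5).

Consider the event that $\alpha$ makes a marked jump into $\imath_0$ at time $t-a$ and stays there until $t$. Its density in $a\in(0,1)$ is
$$\sum_{\jmath\ne\imath_0}\mathbb P(\alpha(0)=\jmath)\,e^{\lambda_{\jmath\jmath}}\lambda_{\jmath\imath_0}e^{a\lambda_{\imath_0\imath_0}},$$
which is bounded away from zero. Hence $\mathbb E[g_L(t)^p\mathbf 1_{\{\alpha(t)=\imath_0\}}]=\infty$ for $p>2$. By (5.6) and the conditional Jensen inequality, $\mathbb E|Z_\infty(t)-Z_T(t)|^p=\infty$ for a.e. $t\le T$.

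It remains to show that
$$\varrho_T=\Theta_T\bar X_T-\Theta_\infty\bar X_\infty-R_T^{-1}B^\top\eta_T+R_\infty^{-1}B^\top\eta_\infty$$
has moments of all orders. For $E\in\mathscr F_t$, multiply (2.3) on $[t,T]$ by $\mathbf 1_E$ and apply (3.2). As $q$ is bounded, this gives $\|\mathbf 1_E\eta_T(t)\|\le K\,\mathbb P(E)^{1/2}$. Thus $|\eta_T(t)|\le K$ almost surely, and the same holds for $\eta_\infty$. Together with (5.5), this bounds $\int_0^T(|v_T|^2+|v_\infty|^2)dt$ by a deterministic constant. The standard moment estimates for linear stochastic differential equations now show that $\bar X_T(t)$ and $\bar X_\infty(t)$ have all moments. ∎

**Remark 5.5.** The event $\{\alpha(0)=\imath\}$ belongs to $\mathscr F_0$ and has positive probability. On it, our optimal pair is the optimal pair for the initial regime $\imath$, so Theorems 4.1 and 4.2 hold under $\mathbb P(\cdot\,|\,\alpha(0)=\imath)$. The bounds in Proposition 5.3(c) and (5.6) are conditional on $\alpha$, and $\mathbb P(\alpha(t)=\imath_0\,|\,\alpha(0)=\imath)$ is bounded away from zero on $[t_0,\infty)$ for each $t_0>0$. Consequently, Theorem 5.1(ii), and Theorem 5.1(i) for $t\ge1$, hold in the model of [13] for every initial regime.

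## 6. Concluding Remarks

When the control enters the diffusion, the time integral in (1.4) cannot be removed for general adapted data. Neither boundedness nor smoothness of the paths of the data is enough. Stationarity is enough, however irregular the dependence on the noise, and (4.2) gives the exact amount of nonstationarity that can be allowed in the scale $\mathscr D_\omega$.

Corollary 5.2 concerns whole classes of data, and an individual datum may have the pointwise STP for other reasons. Our sharpness statements concern the window length, the weight and the moment exponent; we have not optimized the rate $\beta$. The proof of Theorem 5.1(iii) uses the jumps of the chain and does not cover $m_0=1$.

## 7. Proofs

*Proof of Lemma 3.1.* (i) Let $V(s)=\mathbb E\langle\Sigma(\alpha(s))X(s),X(s)\rangle$. Itô's formula, (2.1), (2.2) and Young's inequality give
$$V'(s)\le\big(-2\delta+Ke^{-\delta(T-s)}\big)V(s)+K\big(\|F(s)\|^2+\|G(s)\|^2\big).$$
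The exponential term is absent for $T=\infty$, and otherwise its integral is at most $K/\delta$. Gronwall's inequality proves (3.1).

(ii) Let $X$ be as in (i), with $X(t)=\eta(t)$, $F=0$ and $G=\zeta\mathbf 1_{[t,(t+1)\wedge T_1]}$. Since $M$ is orthogonal to $W$, the product rule gives
$$\|\eta(t)\|^2+[G]_t^2=\mathbb E\langle\eta(T_1),X(T_1)\rangle+\mathbb E\int_t^{T_1}\langle\varphi,X\rangle ds.$$
By (3.1), $\|X(s)\|\le Ke^{-\delta(s-t)}(\|\eta(t)\|+[G]_t)$. The Cauchy–Schwarz inequality yields (3.2). ∎

*Proof of Proposition 3.2.* The map $\mathscr R$ is Lipschitz on bounded sets of positive semidefinite tuples, and $\mathscr R(P_\infty)=0$. Hence (2.1) gives $|\partial_TP_T(t)|\le Ke^{-\delta(T-t)}$, and so
$$|P_{T'}(t)-P_T(t)|\le K\int_T^{T'}e^{-\delta(a-t)}da,\qquad t\le T<T'.\tag{7.1}$$
The same bound holds for the corresponding differences of $R_T^{-1}$, $\Theta_T$, $A_T$ and $C_T$.

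Let $T'<\infty$. If $t\ge T$, then $(\eta_T,\zeta_T)$ vanishes after $t$, and (3.3) follows from (3.2); it is trivial if $t\ge T'$. The case $T=0$ shows that
$$\|\eta_{T'}(t)\|+[\zeta_{T'}]_t\le K|f|_*\qquad\text{for all }t\text{ and }T'.\tag{7.2}$$

Now let $t<T$. On $[t,T]$, the difference $(\eta_{T'}-\eta_T,\zeta_{T'}-\zeta_T)$ solves the BSDE with coefficients $A_{T'},C_{T'}$, terminal value $\eta_{T'}(T)$, and free term
$$\Delta=(A_{T'}-A_T)^\top\eta_T+(C_{T'}-C_T)^\top\zeta_T+\varphi_{T'}-\varphi_T.$$
By (7.1) and (7.2),
$$\begin{aligned}\int_t^Te^{-\delta(s-t)}\|\Delta(s)\|ds&\le K\int_T^{T'}e^{-\delta(a-t)}da\int_t^T\big(\|\eta_T\|+\|\zeta_T\|+\|f\|\big)ds\\&\le K(1+T-t)|f|_*\int_T^{T'}e^{-\delta(a-t)}da\\&\le K|f|_*\int_T^{T'}e^{-\beta(a-t)}da.\end{aligned}$$
By (3.2), the terminal value satisfies
$$e^{-\delta(T-t)}\|\eta_{T'}(T)\|\le K\int_T^{T'}e^{-\delta(a-t)}\|f(a)\|da.$$
Applying (3.2) to the difference proves (3.3) with the window restricted to $[t,T]$. If $t+1>T$, the rest of the window is covered by the case $t=T$, at the cost of a factor $e^\beta$.

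The right-hand side of (3.3) tends to zero as $T\to\infty$, uniformly in $T'>T$ and locally uniformly in $t$. Thus $(\eta_\infty,\zeta_\infty)$ exists, and (3.3) and (7.2) extend to $T'=\infty$. Estimates (3.4) and (3.5) follow directly from (3.3). ∎

*Proof of Proposition 3.3.* By (2.4) and (7.2), $|v_T\mathbf 1_{[0,T]}|_*\le K$ for all $T\le\infty$. Then (3.1) gives $\|\bar X_T(t)\|\le K$. By (2.1) and (3.4),
$$\|(v_T-v_\infty+Z_T-Z_\infty)(t)\|\le K\big(1+\|f(t)\|\big)e^{-\beta(T-t)}.\tag{7.3}$$
Put $\widetilde v=(\Theta_T-\Theta_\infty)\bar X_T+v_T-v_\infty$ on $[0,T]$. From (3.4), (3.6), (7.2) and (7.3),
$$[\widetilde v\mathbf 1_{[0,T]}]_t\le Ke^{-\beta(T-t)},\qquad t\le T.$$
We have $\widehat u_T=\Theta_\infty\widehat X_T+\widetilde v$, and
$$d\widehat X_T=(A_\infty\widehat X_T+B\widetilde v)dt+(C_\infty\widehat X_T+D\widetilde v)dW,\qquad\widehat X_T(0)=0.$$
Applying (3.1) and summing over unit intervals gives $\|\widehat X_T(t)\|\le Ke^{-\beta(T-t)}$. Together with (7.3), this proves (3.7). ∎

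*Proof of Lemma 5.4.* We use the discretization of [15]. By concavity, $s/\omega(s)$ is nondecreasing. It tends to $0$ as $s\downarrow0$, since otherwise (4.2) would hold. Starting from $\varepsilon_0=1$ and writing $\omega_j=\omega(\varepsilon_j)$, we can therefore choose $\varepsilon_{j+1}<\varepsilon_j$ with
$$\max\Big\{\frac{\omega_{j+1}}{\omega_j},\ \frac{\varepsilon_{j+1}/\omega_{j+1}}{\varepsilon_j/\omega_j}\Big\}=\frac12.\tag{7.4}$$
Multiplying the two ratios shows that $\varepsilon_{j+1}\le\varepsilon_j/4$. One of the ratios equals $\frac12$, so the monotonicity of $\omega(s)$ and $s/\omega(s)$ gives
$$\omega(s)\le2\omega_{j+1}+2s\,\omega_j/\varepsilon_j,\qquad\varepsilon_{j+1}\le s\le\varepsilon_j.\tag{7.5}$$

Let $\Phi(s)=\min\{1,(2-|s|)^+\}$ and $b_j=\omega_j\varepsilon_j^{-1/2}$, and define
$$\gamma_0(s)=\sum_{j\ge0}b_j\Phi(s/\varepsilon_j).$$
The $j$-th term has $L^2$-norm at most $2\omega_j$, so the series converges in $L^2$. Translation by $\tau$ changes this term by at most $K\omega_j\min\{1,\tau/\varepsilon_j\}$ in $L^2$. For $\varepsilon_{J+1}<\tau\le\varepsilon_J$, (7.4) gives
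$$\sum_{j\le J}\frac{\tau\omega_j}{\varepsilon_j}+\sum_{j>J}\omega_j\le\frac{2\tau\omega_J}{\varepsilon_J}+2\omega_{J+1}\le4\omega(\tau).$$
Hence $\gamma_0$, and every tail of its series, has $L^2$-modulus of continuity at most $K\omega$.

Next let $\varepsilon_{J+1}<\varepsilon\le\varepsilon_J$. We have $\gamma_0\ge\sum_{j\le J}b_j$ on $[0,\varepsilon]$ and $\gamma_0\ge b_{J+1}$ on $[0,\varepsilon_{J+1}]$. Thus
$$\Big(\frac1\varepsilon\int_0^\varepsilon\gamma_0^2\,ds\Big)^{1/2}\ge\max\Big\{\sum_{j\le J}b_j,\ \frac{\omega_{J+1}}{\sqrt\varepsilon}\Big\}.$$
On the other hand, integrating (7.5) against $s^{-3/2}$ gives
$$\Gamma_\omega(\varepsilon)-1\le8\sum_{j\le J}b_j+4\frac{\omega_{J+1}}{\sqrt\varepsilon}\le12\Big(\frac1\varepsilon\int_0^\varepsilon\gamma_0^2\,ds\Big)^{1/2}.$$
Finally, discard the finitely many terms with $2\varepsilon_j>a$. This changes $\gamma_0$ by a bounded function, which is negligible because $\Gamma_\omega(\varepsilon)\to\infty$. A small positive multiple of the remaining sum has all the required properties. ∎
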